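# A Fixed Timetable for Dynamic Transaction Scheduling in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain spreads its accounts over $s$ shards and must order the transactions that compete for them. Transactions arrive online, and each touches at most $k$ shards. The main theorem of Adhikari, Busch and Popovic (2025) gives a stateful multi-leader scheduler with competitive ratio $O(\log s\cdot\min\{k,\sqrt s\}+\log^2 s)$. We give a short, self-contained proof of this bound by using a simpler scheduler. The setting is that of their performance analysis: time is synchronous, the distances between shards are known, and bandwidth is not limited. Their leaders negotiate for control through a hierarchy of overlapping clusters. Ours follow a fixed timetable and never negotiate. The proof needs one ball-growing argument, one greedy coloring, and an inspection of one window of the timetable.

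## 1 Introduction

Sharding lets a blockchain work on many transactions at once. The nodes are split into groups called *shards*, and each shard keeps the ledger of some of the accounts. A transaction starts at a *home shard* and accesses accounts at up to $k$ *destination shards*. Transactions with a common destination have to be ordered consistently.

In the *stateful* model of Adhikari, Busch and Popovic [1], a *leader shard* fetches account states, executes a batch of transactions, and sends the results back. A single leader may be far from transactions whose destinations are all close to home. A competitive scheduler therefore uses leaders at many distance scales, and the difficulty is to keep them from obstructing one another. Performance is measured at every moment: the time needed to finish the transactions then pending is compared with the optimal time for those transactions alone.

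**Contributions.** We reprove the main result of [1], the bound for stateful multi-leader scheduling.

- **Stateful Multi-Leader Scheduler:** In the synchronous model of Section 3, Algorithm 1 has competitive ratio $O(\log s\cdot\min\{k,\sqrt s\}+\log^2 s)$ on every shard metric (Theorem 4.5). It is deterministic and its local computations take polynomial time. It is told neither $k$ nor the largest distance between a transaction and its destinations.
- **Simpler Analysis:** We merge the distance and the congestion of a transaction into one number, its *demand*. Transactions of demand about $x$ can be finished in a single time interval of length $O(x\log s)$, and these intervals are fixed in advance. Their lengths form a geometric series, so only the longest one matters.
- **Safety and Liveness:** Safety holds because a shard lends its state to one leader at a time. Liveness follows from the latency bound. With a standard synchronizer, both hold under arbitrary finite message delays.

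The bound is proved for our scheduler, and we make no claim about Algorithm 4 of [1]. The stateless bounds and the hardness result of [1] are separate statements that we neither use nor reprove.

**Paper Organization:** Section 2 compares the proof with earlier work, and Section 3 fixes the model. Section 4 contains the scheduler and the whole proof. Section 5 concludes.

## 2 Related Work

The closest work is [1], and we know of no other proof of its bound. That proof first treats a stateless single leader and then a stateful one. It runs the latter in every cluster of the sparse-cover hierarchy of [9], passes control between overlapping clusters, and adds up the delays over layers and sublayers. Table 1 shows what replaces each part.

| | In [1] | This paper |
|---|---|---|
| Clustering | Overlapping sparse covers, cited from [9] | Unrelated partitions, one per scale, constructed in Lemma 4.1 |
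| Coordination | Control requests between parent and child clusters | A fixed timetable |
| Coloring | Maintained incrementally across batches | One greedy pass, with nothing carried over |
| Analysis | Single-leader theorems, then a sum over layers and sublayers | One window of the timetable |

*Table 1: Two routes to the stateful multi-leader bound.*

The new route avoids two delicate steps. First, inequality (2) of [1] sums a congestion term over all layers but keeps the contribution of only one layer. We have no such sum. Second, the distance lower bound on the optimum requires a distant transaction to be pending at the time considered. We measure both distance and congestion on the pending set itself.

Batch scheduling for shards, with buckets by distance, is studied in [4]. The papers [2, 3] study stability under a rate-limited adversary, with latency bounds that depend on its burstiness.

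Several of our ingredients are borrowed. The fetch, execute and return pattern and the lower bound on the optimum come from [1]. Separating transactions at $\sqrt s$ destinations comes from [1, 2]. Lemma 4.1 is the decomposition of Linial and Saks [10], which builds on Awerbuch [5] and Awerbuch and Peleg [6]. Busch, Herlihy, Popovic and Sharma [7] use periodic buckets of doubling length to schedule transactional memory online, and our timetable is a variant of that idea. Priority by age is the rule of the greedy contention manager [8]. What we add is the booking rule of Definition 4.2 and its analysis.

## 3 Technical Preliminaries

### 3.1 Blockchain Sharding Model

There are $s\ge2$ shards. Each acts as one reliable process by means of its internal consensus. As in the performance analysis of [1], time is synchronous: step $\sigma=0,1,2,\dots$ is the interval $[\sigma,\sigma+1)$. The distances $w(S,S')$, counted in whole steps, form a metric known to all shards. A message from $S$ to $S'$ takes at most $w(S,S')$ steps. There is no charge for bandwidth or for polynomial-time scheduling computations. We write

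$$L=\lfloor\log_2 s\rfloor+1,\qquad m=\min\{k,\sqrt s\}.$$

### 3.2 Transactions and the Stateful Model

A transaction $T$ is generated at its home shard at time $g(T)$. A home shard has at most one transaction outstanding. Transactions are ordered by age, with ties broken by the index of the home shard. The set $A(T)$ of destinations has between $1$ and $k$ elements. Let $r(T)$ be the largest distance from the home to a destination, and put $\mu(T)=\min\{|A(T)|,\sqrt s\}\le m$.

As in the proofs of [1], two transactions *conflict* if they share a destination. In one step, a leader holding the relevant account states can *execute* (pre-commit or abort) a set of pairwise non-conflicting transactions. In one step, a destination can *finalize* one transaction, by appending its subtransaction to the local chain or discarding it as aborted. The upper bound in [1] lets a destination append a whole batch in one step, but we do not need this.

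### 3.3 Competitive Ratio

A transaction is *pending* from its generation until all its destinations have finalized it. Let $\mathcal T_t$ be the set pending at time $t$, and let $t'$ be the time at which its last member stops being pending. Let $\tau^*$ be the optimal time to process $\mathcal T_t$ alone as a batch. The *competitive ratio* [1] is the supremum of $(t'-t)/\tau^*$ over all executions and all $t$ with $\mathcal T_t\neq\emptyset$.

Let $l$ be the largest number of members of $\mathcal T_t$ with a common destination, and let $d=\max_{T\in\mathcal T_t}r(T)$. A destination finalizes one transaction per step, and every transaction must travel to its destinations. Hence

$$\tau^*\ge\max\{l,d\}.\tag{1}$$

## 4 Stateful Multi-Leader Scheduler

### 4.1 Shard Clustering

**Lemma 4.1 (Clustering [10]).** *For every $\rho>0$, the shards can be partitioned in polynomial time into clusters, each with a leader and a class in $\{1,\dots,L\}$, so that every shard is within $2\rho(L-1)$ of its leader and distinct clusters of one class are more than $2\rho$ apart.*

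*Proof.* To build a class, let $P$ be the set of shards not yet clustered. Take the first shard $S$ of $P$, and let $N_i$ be the set of shards of $P$ within $2\rho i$ of $S$. Choose the least $i\ge0$ with $|N_{i+1}|\le2|N_i|$. Then $2^i\le|N_i|\le s$, so $i\le L-1$. Make $N_i$ a cluster with leader $S$, delete $N_{i+1}$ from $P$, and repeat until $P$ is empty.

The deletions keep the clusters of this class more than $2\rho$ apart. The class covers at least half of the shards that were unclustered, so $L$ classes cover them all. ∎

### 4.2 Scheduling Algorithm

**Frames.** Put $F=7L$. For $x=1,2,4,\dots$, the *$x$-frames* are the intervals

$$[\,2jxF,\ (2j+1)xF\,),\qquad j=0,1,2,\dots$$

Thus $x$-frames of length $xF$ alternate with gaps of the same length. Frames are dyadic intervals stretched by $F$, so any two are nested or disjoint. An $x$-frame uses the clustering of Lemma 4.1 with $\rho=x/L$.

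**Demands.** Each shard keeps a queue, oldest first, of the transactions that have reached it as a destination and that it has not finalized. The *rank* $p_\sigma(T)$ is the largest position of $T$ in the queues of its destinations at time $\sigma$. Positions start at $1$, and the rank is $\infty$ if $T$ is missing from one of these queues. The *demand* of $T$ is

$$\delta_\sigma(T)=\max\{\,L\,r(T),\ \ \mu(T)\,p_{\sigma-2r(T)}(T)\,\}\ \ge 1.$$

The first term estimates the distance to a leader, and the second the number of colors needed. The rank is read $2r(T)$ steps in the past so that all destinations of $T$ can know it.

**Definition 4.2 (Booking).** A transaction $T$ that is in all its queues at time $\sigma$ *books* the $x$-frame starting at $\sigma$ if

$$x/2<\delta_\sigma(T)\le x\qquad\text{and}\qquad g(T)\le\sigma-4xF.$$

> **Algorithm 1: Timetable Scheduler**
>
> **Upon generation of $T$:** The home shard sends $T$ and $g(T)$ to the destinations, which insert $T$ in their queues.
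>
> **At the start of every step, at each shard $S$:**
> 1. Send the position of each queued transaction to its other destinations.
> 2. If $S$ is not serving a frame, and some queued transaction books a frame starting now, serve the longest such frame until it ends.
>
> **While $S$ serves an $x$-frame** (which opens with $L$ *slots* of $6x$ steps each):
>
> 3. At the start of slot $c$, take the queued transactions that booked this frame and whose homes lie in a cluster of class $c$. Send them to that cluster's leader with the current account state. At the end of the slot, adopt the state returned.
> 4. If $j$ outcomes were received in all, finalize those transactions in order of execution during the **last** $j$ steps of the frame, and inform their homes.
>
> **At a leader, $2x$ steps into its slot of an $x$-frame:**
>
> 5. Keep the transactions received from all their destinations. Taking them oldest first, give each the least color not used by an older conflicting one.
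> 6. Execute one color per step. Then return the outcomes and states to the senders.

Line 2 is a local test. Line 1 supplies the demand, because the destinations of $T$ are within $2r(T)$ of one another. A finite demand shows that $T$ has reached all its queues. It can leave them only during a frame that all its destinations serve, and it leaves all of them by the end of that frame. So if $S$ is between frames and still holds $T$, then so does every other destination.

### 4.3 Correctness Analysis

**Lemma 4.3 (Progress).** *The work of lines 3–6 fits in the time allotted. If $T$ books a frame $I$ that is not contained in a longer booked frame, then $T$ is finalized by the end of $I$.*

*Proof.* Let $B$ be the set of transactions that book an $x$-frame $I$ starting at $\sigma$. Each $T\in B$ has $r(T)\le x/L=\rho$, so its destinations are within $\rho+2\rho(L-1)<2x$ of its leader. Conflicting members of $B$ have homes at most $2\rho$ apart, so a shard deals with at most one leader in each slot.

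Every member of $B$ is in all its queues throughout $[\sigma-2x,\sigma]$, since it arrived by time $\sigma-4xF+x$. Each $T\in B$ had rank at most $x/\mu(T)$ at a time in this interval. Therefore

$$\text{each destination of $T$ is accessed by at most $x/\mu(T)$ members of $B$ that are $T$ or older.}\tag{2}$$

Call $T$ *light* if $|A(T)|\le\sqrt s$, and *heavy* otherwise. By (2), a light transaction conflicts with fewer than $x$ older members of $B$, so its color is at most $x$. Applied to the youngest heavy member at a shard, (2) shows that at most $x/\sqrt s$ heavy members access that shard. Hence $B$ has at most $s\cdot(x/\sqrt s)/\sqrt s=x$ heavy members. Greedy coloring skips no color, so it uses at most $2x$ colors.

Fetching, executing and returning thus take at most $2x$ steps each, which fits in a slot. By (2), at most $x$ members of $B$ access any one shard, so line 4 fits in the $xL$ steps after the slots.

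Finally, suppose that a destination of $T\in B$ does not serve $I$. Then it serves either an earlier frame still in progress or a longer frame starting at $\sigma$. That frame is booked and strictly contains $I$. If there is no such frame, all destinations serve $I$, so $T$ is executed and finalized in $I$. ∎

**Lemma 4.4 (Safety).** *Conflicting transactions are executed in different steps, and the local chains agree with one serial execution.*

*Proof.* A shard serves one frame at a time, lends its state to at most one leader per slot, and has it back before the next slot. Within a slot, conflicting transactions get different colors. So all transactions executed in one step, over all frames and leaders, are pairwise non-conflicting.

Order the transactions by execution step, breaking ties arbitrarily. Each is executed on the states left by its predecessors. It is executed only once, because it leaves its queues before its destinations serve another frame. All its destinations receive the same outcome, and each shard finalizes in this order. ∎

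### 4.4 Performance Analysis

**Theorem 4.5.** *In the synchronous stateful model of Section 3, Algorithm 1 has competitive ratio at most*

$$112\,L\max\{L,3m\}=O(\log s\cdot\min\{k,\sqrt s\}+\log^2 s).$$

*Proof.* Fix $t$, and take $l$ and $d$ from Section 3.3. Let $X$ be the least power of two with $X\ge\max\{Ld,\ m(l+2d)\}$. Put

$$\Delta=XF,\qquad W=[\,t+4\Delta,\ t+8\Delta\,).$$

We show that $\mathcal T_t$ is finalized by the end of the window $W$.

**Step 1: No booked frame longer than $\Delta$ meets $W$.** A booked $x$-frame starts at time $4xF$ or later, so only finitely many booked frames meet $W$. Suppose that a longest one, $I$, is an $x$-frame with $x\ge2X$. Let $I$ start at $\sigma$, and let $U$ book it. As in the proof of Lemma 4.3, all destinations of $U$ serve $I$. Also $g(U)\le\sigma-8\Delta<t$.

Consider $U$ and the transactions ahead of it in its queues at time $\sigma$. All were generated before $t$, and we claim that all are pending at $t$. This is clear if $\sigma\ge t$. If $\sigma<t$, it suffices to show that no destination of $U$ begins line 4 of $I$ before $t$. One that did would finalize a member of $\mathcal T_t$ in every step from $t$ to the end of $I$. That is more than $4\Delta>l$ steps, which is impossible.

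Hence $r(U)\le d$ and $p_\sigma(U)\le l$. A queue loses at most one entry per step, so $p_{\sigma-2r(U)}(U)\le l+2d$. Thus $\delta_\sigma(U)\le X\le x/2$, and $U$ does not book $I$, a contradiction.

**Step 2: Every member of $\mathcal T_t$ finds a frame.** Choose a multiple $u$ of $2\Delta$ with $[u-2\Delta,u)\subseteq W$. For $x=X,X/2,\dots,1$, put $\sigma_x=u-2xF$ and consider the consecutive frames

$$I_x=[\,\sigma_x,\ u-xF\,).$$

For every power of two $y\le X$, the interval $[u-yF,u)$ is a gap between $y$-frames. This gap contains step $u-1$ and every $I_x$ with $x<y$. By Step 1, then, no booked frame contains step $u-1$, and no $I_x$ is contained in a longer booked frame.

Suppose that $T\in\mathcal T_t$ is still pending at time $u$. Every booked frame that started before $u$ has ended, so $T$ has not been executed. By time $t+d$, both $T$ and all older transactions have reached their destinations. During $[t+d,u]$, the rank of $T$ is therefore at most $l$ and does not increase. During $[t+3d,u]$, which contains every $\sigma_x$, its demand is at most $X$ and does not increase.

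Let $x\le X$ be the least power of two with $\delta_{\sigma_x}(T)\le x$. If $x>1$, then

$$\delta_{\sigma_x}(T)\ge\delta_{\sigma_{x/2}}(T)>x/2,$$

and if $x=1$, then $\delta_{\sigma_x}(T)\ge1>x/2$. Moreover $g(T)\le t\le\sigma_x-4xF$. So $T$ books $I_x$, and Lemma 4.3 shows that it is finalized before $u$, a contradiction.

We conclude that $t'-t\le8\Delta=56LX$. By (1), $X\le2\max\{L,3m\}\,\tau^*$, and the theorem follows. ∎

**Corollary 4.6 (Liveness).** *Every transaction is eventually committed or aborted.*

*Proof.* Apply Theorem 4.5 at its generation time. ∎

*Remark (Partial synchrony).* As in [1], the ratio is claimed for synchronous executions. Safety and liveness extend to arbitrary finite delays through a synchronizer [5]. Every shard sends every other shard a numbered, possibly empty, message in each step. Shard $S$ begins its step $\sigma$ by waiting for and reading message number $\sigma-w(S,S')$ of each other shard $S'$, whenever that number is nonnegative. Since these distances are at least $1$, no deadlock occurs. Measured in step numbers, the run is a synchronous execution, so Lemma 4.4 and Corollary 4.6 apply.

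## 5 Conclusion

In the synchronous stateful model, a fixed timetable attains the competitive ratio $O(\log s\cdot\min\{k,\sqrt s\}+\log^2 s)$ of [1]. The proof rests on two facts. A long frame is booked only when the pending set justifies its length, and a run of frames of halving length must catch every non-increasing demand.

Our scheduler reports queue positions in every step, which the model does not charge for. It would be interesting to know what ratio a fixed timetable can achieve over links of bounded capacity.
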